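# Dynamic Optimization with Non-Concave Utility: A Sharp Entropy Bound for Non-Smooth, Non-Convex Technologies

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the aggregative model of optimal growth, the regular behavior of optimal programs owes little to the technology. Dechert and Nishimura (1983) showed that optimal programs remain monotone under an S-shaped production function. Mitra and Ray (1984) allowed arbitrary kinks and non-concavities in production, and proved that every optimal program approaches the set of stationary optimal stocks. Kamihigashi and Roy (2007) extended the theory to discontinuous technologies. All of these results rest on the concavity of the utility function.

Less is known without that assumption. Dawid and Kopel (1997) give conditions for convergence to a fixed point or a cycle when utility is convex and production is concave. Kopel, Dawid and Feichtinger (1998) construct a chaotic advertising model with a non-concave objective. General limits on complexity have been developed for concave reduced-form models. There, under regularity conditions, the topological entropy of a one-dimensional optimal policy is at most $\log(1/\delta)$, where $\delta$ is the discount factor (Montrucchio and Sorger (1996), Mitra (1998)).

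This paper asks how far the Mitra–Ray program, of restricting optimal behavior without restricting the shape of the technology, can be carried beyond concave utility. We consider utility functions $u$ made up of finitely many concave or convex pieces. The answer depends on one integer, the *multiplicity* $\ell(u)$. This is the largest number of consumption levels that share a marginal utility, with corners counted and countably many marginal utilities ignored. It equals 1 for concave functions, 2 for smooth strictly convex ones, and 3 for smooth S-shaped ones.

We take up two issues: (a) the most that the technology can do to complicate optimal programs; (b) whether this much can actually be done.

Regarding (a), we break ties in favor of the larger input, and prove that the entropy of the optimal policy is at most $\log\ell(u)$. This holds for every discount factor and every stationary technology in the Mitra–Ray class (Theorem 3.1). The policy can be discontinuous, and it is not assumed to have finitely many intervals of monotonicity.

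Regarding (b), we give three constructions. In each, the programs that carry the entropy are the unique optimal programs from their initial stocks.

First, if the convex pieces of $u$ are twice continuously differentiable, then for every sufficiently small $\delta$ some technology attains the bound (Theorem 4.1). For each such $u$, therefore, *the maximum entropy over all technologies and discount factors is exactly $\log\ell(u)$.*

Second, for every $\delta$ and every $\ell\ge 2$, entropy arbitrarily close to $\log\ell$ arises from a concave production function and some utility function of multiplicity $\ell$ (Theorem 5.1). As a function of the multiplicity, then, the bound cannot be lowered by assuming patience, a convex feasible set, or both.

Third, let $u$ be any differentiable, non-concave function in our class that is affine on no interval. Then for every $\delta$, suitable technologies yield entropy above any number less than $\log 2$ (Theorem 5.2). For such functions, an arbitrarily slight failure of concavity destroys the Mitra–Ray stability theorem at every discount factor.

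## 2. The Model

### 2a. Feasible Sets

The production function $f:\mathbb R_+\to\mathbb R_+$ satisfies, throughout,

(F.1) *$f$ is continuous and strictly increasing.*

(F.2) *$f(0)=0$, and there is $k>0$ with $f(x)<x$ for all $x>k$.*

A *feasible program* from $s\geq0$ is a sequence $\langle x_t\rangle$ with $x_0=s$ and $0\le x_{t+1}\le f(x_t)$. Consumption is $c_{t+1}=f(x_t)-x_{t+1}$.

### 2b. Preferences

A feasible program is *optimal* if it maximizes $\sum_{t\ge1}\delta^{t-1}u(c_t)$ among feasible programs from the same stock. We maintain

(U.1) *$u:\mathbb R_+\to\mathbb R$ is continuous and strictly increasing, with $u(0)=0$.*

(U.2′) *Finitely many breakpoints, one of which is $0$, divide $\mathbb R_+$ into closed intervals ("pieces"), on each of which $u$ is concave or convex.*

(U.3) *$0<\delta<1$.*

Condition (U.2′) replaces Mitra and Ray's assumption that $u$ is concave. As in their paper, $f$ is *$\delta$-productive* if $\delta f(x)\ge x$ for some $x>0$.

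The one-sided derivatives of $u$ exist in $[0,\infty]$. Put $u'_-(0)=\infty$, and for $q\in[0,\infty]$ define
$$M(q)=\{c\ge0:\ u'_+(c)\le q\le u'_-(c)\}.$$
The *multiplicity* $\ell(u)$ is the least integer $\ell$ such that $\#M(q)\le\ell$ for all but countably many $q$.

This integer exists. Unless $q$ is one of the countably many slopes of affine segments of $u$, the set $M(q)$ has at most one point in the interior of each piece. Also $\ell(u)\ge1$, since for $q>u(1)$ any maximizer of $u(c)-qc$ on $[0,1]$ lies in $M(q)$.

**Example 2.1:** A concave $u$ has $\ell(u)=1$. So does a convex piecewise linear $u$, since convex kinks belong to no $M(q)$. A differentiable, strictly convex $u$ has $\ell(u)=2$, one of the two points being $c=0$. A differentiable $u$ that is first strictly convex and then strictly concave has $\ell(u)=3$.

### 2c. Optimal Policies and Their Entropy

The following facts are standard and do not require concavity. The value function $V$ is strictly increasing, and is the only continuous solution of
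$$V(x)=\max_{0\le y\le f(x)}\,[u(f(x)-y)+\delta V(y)].\tag{2.1}$$
The set $\Phi(x)$ of maximizers is non-empty, and $\Phi$ has a closed graph. A feasible program is optimal if and only if $x_{t+1}\in\Phi(x_t)$ for all $t$. In particular, the set $G=\{x:x\in\Phi(x)\}$ of *stationary optimal stocks* is closed.

The *optimal policy* is $h(x)=\max\Phi(x)$. It is upper semicontinuous, hence Borel. Some rule for ties is needed: in the linear-utility example that opens Section 6 of Mitra and Ray (1984), every sequence in $[2,3]$ is optimal.

Write $E_\mu(h)$ for the Kolmogorov–Sinai entropy of $h$ under an invariant Borel probability $\mu$. Define
$$E(u,f,\delta)=\sup\{E_\mu(h):\ \mu\text{ invariant and ergodic}\}.$$
No stock above $k$ is recurrent, so every invariant probability is carried by $[0,k]$.

Our examples use a notion that does not depend on the rule for ties. Call a non-empty compact set $K$ *determinate* if, for each $x\in K$, the set $\Phi(x)$ is a single point of $K$. Then $h$ is continuous on $K$, and the optimal program from each point of $K$ is unique. Let $E_0(u,f,\delta)$ be the supremum of the topological entropy of $h|_K$ over determinate sets $K$.

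We use the following results from Walters (1982, Chapters 4, 7 and 8).

(E.1) $E_\mu(h^m)=mE_\mu(h)$.

(E.2) Let $P_n$ be increasing finite partitions that generate the Borel sets up to null sets, and let $\xi^n_t(x)$ be the cell of $P_n$ containing $h^t(x)$. Then $E_\mu(h^m)\le\liminf_n H(\xi^n_m\mid\xi^n_0)$, where $H$ is Shannon entropy.

(E.3) The topological entropy of a continuous map of a compact metric space is the supremum of the entropies of its ergodic measures. Hence $E_0\le E$.

(E.4) Topological entropy does not increase on passing to a factor or a subsystem. For the shift defined by a 0–1 transition matrix, it is the logarithm of the spectral radius.

**Remark:** If $E_0>0$, the conclusion of Mitra and Ray's Theorem 6.1 fails. By (E.3), some determinate set carries a non-atomic ergodic measure, so it contains a recurrent point $s$ that is not fixed. The unique optimal program from $s$ returns arbitrarily close to $s\notin G$ infinitely often. Its distance from $G$ therefore does not tend to zero.

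## 3. An Upper Bound on Entropy

Fix $(u,f,\delta)$, and write $\ell=\ell(u)$ and $g=\delta V$.

### 3a. Some Preliminary Results

We first count the predecessors of a stock. That optimal choices satisfy first-order conditions despite kinks in the value function is a familiar idea (Dechert and Nishimura (1983), Clausen and Strub (2020)). We need a version that assumes no differentiability.

Let $C(y)=\{f(x)-y:\ h(x)=y\}$. By (F.1), $\#C(y)=\#h^{-1}(y)$.

**Lemma 3.1:** *Fix a real number $r$. There are only countably many $y$ for which one can find $c,c'\in C(y)$, possibly equal, with $c'>0$ and*
$$u(c+d)-u(c)\ \ge\ rd\ \ge\ u(c')-u(c'-d)\quad\text{for all small }d>0.\tag{3.1}$$

*Proof:* Let $y>0$ be such a stock, and let $d>0$ be small. Since $y$ is an optimal input at output $y+c$,
$$g(y-d)+u(c+d)\le g(y)+u(c).$$
Since $y$ is the largest optimal input at output $y+c'$,
$$g(y+d)+u(c'-d)<g(y)+u(c').$$
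By (3.1), $g(y-d)\le g(y)-rd$ and $g(y+d)<g(y)+rd$. So $y$ is the largest maximizer of $g(t)-rt$ on some interval with rational endpoints. There are countably many such intervals. ∥

**Lemma 3.2:** *For all but countably many $y$, we have $\#h^{-1}(y)\le\ell$.*

*Proof:* Let $R$ consist of the rationals and the finite $q$ with $\#M(q)>\ell$. This set is countable. Exclude the stocks described in Lemma 3.1 for every $r\in R$. Suppose that for some remaining $y$ there is a set $C\subset C(y)$ with $\ell+1$ elements.

If $u'_+(c)>u'_-(c')$ for some $c,c'\in C$, then $c'>0$, and (3.1) holds for a rational $r$ between these two numbers. This has been excluded. So $C\subset M(q)$, where $q=\max_{c\in C}u'_+(c)$. It follows that $q\in R$ or $q=\infty$.

If $q\in R$, then (3.1) fails with $r=q$ for every pair from $C$, so one of the following cases occurs. If $q=\infty$, the first occurs trivially.

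(i) *For each $c\in C$ there are arbitrarily small $d>0$ with $u(c+d)-u(c)<qd$.* Choose such numbers $d_c$ so that the intervals $[c,c+d_c]$ are disjoint. Let $p<q$ exceed all the ratios $[u(c+d_c)-u(c)]/d_c$. A maximizer of $u(t)-pt$ on $[c,c+d_c]$ cannot be the right endpoint. If it is interior, it lies in $M(p)$. If it equals $c$, then $u'_+(c)\le p<q\le u'_-(c)$, so again it lies in $M(p)$.

(ii) *$q$ is finite, and for each positive $c\in C$ there are arbitrarily small $d>0$ with $u(c)-u(c-d)>qd$.* Choose such numbers $d_c<c$ so that the intervals $[c-d_c,c]$ are disjoint. For $p$ slightly above $q$, the symmetric argument gives a point of $M(p)$ in each interval. If $0\in C$, then also $0\in M(p)$.

In either case $\#M(p)>\ell$ for an interval of values of $p$, contradicting the definition of $\ell$. ∥

Next we study the set of optimal output–input pairs,
$$\Gamma=\{(f(x),h(x)):0\le x\le k\}\subset[0,k]^2.$$
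The next lemma uses the exchange argument of Mitra and Ray (1984, Lemma 6.1).

**Lemma 3.3:** *Let $(z,y),(z',y')\in\Gamma$ with $z<z'$.*

*(i) If $y>y'$, then $u$ is not concave on $[z-y,\,z'-y']$.*

*(ii) If $y<y'\le z$, then $u$ is not convex on $[z-y',\,z'-y]$.*

*Proof:* In both cases it is feasible to exchange the inputs, and total consumption is unchanged. The new consumption levels lie between the old ones in (i), and outside them in (ii). If the assertion failed, we would therefore have
$$u(z-y')+u(z'-y)\ge u(z-y)+u(z'-y').$$
Adding $g(y)+g(y')$ shows that both inputs are optimal at both outputs. Since $h$ selects the largest optimal input, $y=y'$, a contradiction. ∥

**Lemma 3.4:** *There is a countable partition of $[0,k]$ into Borel sets, on each of which $h$ is monotone.*

*Proof:* By Lemma 3.3(i), $h$ is non-decreasing on the set where $f(x)-h(x)$ lies in a given concave piece. It is increasing on the set where $f(x)-h(x)$ equals a given breakpoint. The rest of $\Gamma$ is covered by countably many open rectangles, on each of which $z-y$ stays in the interior of one convex piece. By Lemma 3.3(ii), $h$ is non-increasing on the set where $(f(x),h(x))$ lies in a given such rectangle. Make these sets disjoint. ∥

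The next lemma limits how these sets can be interleaved. It rests on a non-crossing property similar to the one in McCann's (1999) study of transportation with concave costs.

**Lemma 3.5:** *There is a constant $A$ such that, for every $N$ and every partition of each axis into at most $N$ intervals, $\Gamma$ meets at most $AN$ of the resulting rectangles.*

*Proof:* Cover $[0,k]^2$ by finitely many closed squares, so small that on each the range of $z-y$ contains at most one breakpoint. It suffices to treat one square. Note that a monotone subset of $\Gamma$ meets at most $2N$ rectangles.

If the range contains no breakpoint, the part of $\Gamma$ in the square is monotone, by Lemma 3.3. If it contains a breakpoint $b$, split this part into three, according to the sign of $z-y-b$. The part with $z-y=b$ is monotone, and so is a part whose consumption levels lie in a concave piece. Consider a part whose consumption levels lie in a convex piece.

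Associate with each of its points $(z,y)$ the interval with endpoints $z$ and $y+b$. No two of these intervals cross. Indeed, a crossing means
$$y+b<y'+b<z<z'\qquad\text{or}\qquad z<z'<y+b<y'+b,$$
depending on the sign. In both cases $z<z'$ and $y<y'$, and $z-y'$ and $z'-y$ lie on the same side of $b$ as $z-y$. Since $(z,y')$ and $(z',y)$ belong to the square, $[z-y',z'-y]$ lies in the convex piece. In particular $y'\le z$, and Lemma 3.3(ii) is contradicted.

Now take the common refinement of the $z$-partition and the $y$-partition translated by $b$. It has at most $2N$ intervals, which we regard as vertices placed in order around a circle. For each point $(z,y)$, join the vertices containing $z$ and $y+b$. As the sign of $z-y-b$ is fixed, this edge determines the rectangle containing $(z,y)$. There are at most $2N$ loops. The other edges are non-crossing chords, so there are at most $4N$ of them. ∥

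### 3b. The Bound

For a continuous interval map with finitely many monotone laps, a bound on preimages gives a bound on entropy (Misiurewicz and Szlenk (1980)). This fails for countably piecewise monotone maps: an invertible exchange of countably many intervals can have any entropy (Arnoux, Ornstein and Weiss (1985)). Lemma 3.5 closes the gap. The estimate is in the spirit of Ruelle (1978), with a count of rectangles in place of a derivative.

**Theorem 3.1:** *Under (F.1), (F.2), (U.1), (U.2′) and (U.3),*
$$E(u,f,\delta)\le\log\ell(u).$$

*Proof:* Let $\mu$ be ergodic. If it has an atom, it is carried by a periodic orbit and has zero entropy. Suppose, then, that it is non-atomic.

Let $X\subset[0,k]$ be the set of points whose orbits avoid the exceptional set of Lemma 3.2. Then $\mu(X)=1$ and $h(X)\subset X$. Fix $m\ge1$. Every point has at most $\ell^m$ preimages in $X$ under $h^m$.

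By Lemma 3.4, $X$ is a countable disjoint union of Borel sets on which $h^m$ is monotone. By Lusin's theorem, there are disjoint compact sets $B_1,\dots,B_J\subset X$, on each of which $h^m$ is continuous and monotone, whose union $B$ has measure $a$ as close to 1 as we wish. The sets $h^m(B_j)$ are compact, and
$$\sum_j\mu(h^m(B_j))\le\ell^m.\tag{3.2}$$

Choose increasing partitions $P_n$ of $[0,k]$ into $N=2^n$ intervals, each of measure $1/N$. For almost every $x$, the cells containing $x$ shrink to $x$, since the exceptions lie in countably many null intervals. So the $P_n$ generate the Borel sets up to null sets. It also follows that the fraction of cells meeting a compact set tends to the measure of that set. Let $\xi_t$ be the cell of $P_n$ containing $h^t(x)$. Each $\xi_t$ is uniformly distributed.

By monotonicity, the number of values of $(\xi_0,\xi_m)$ on $B_j$ is at most the number of cells meeting $B_j$ plus the number meeting $h^m(B_j)$. So by (3.2), for large $n$, the pair $(\xi_0,\xi_m)$ takes at most $(\ell^m+2)N$ values on $B$. By Lemma 3.5 and (F.1), each pair $(\xi_t,\xi_{t+1})$ takes at most $AN$ values altogether.

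We convert these counts into entropy bounds. Suppose $\xi$ is uniform on $N$ values, and $(\xi,\xi')$ takes at most $LN$ values on an event $D$ of positive measure. Let $\nu(i)$ be the number of these values with first coordinate $i$. By Jensen's inequality, the entropy computed under $\mu(\cdot\mid D)$ satisfies
$$H_D(\xi'\mid\xi)\le\log\sum_i\mu(\xi=i\mid D)\,\nu(i)\le\log\frac{L}{\mu(D)}.\tag{3.3}$$

Conditioning on whether $x\in B$, and using the chain rule on the complement $B^c$, we have
$$H(\xi_m\mid\xi_0)\le\log2+aH_B(\xi_m\mid\xi_0)+(1-a)\sum_{t=0}^{m-1}H_{B^c}(\xi_{t+1}\mid\xi_t).$$
The last term is absent if $a=1$. Apply (3.3), let $n\to\infty$, and use (E.1) and (E.2):
$$mE_\mu(h)\le\log2+a\log\frac{\ell^m+2}{a}+m(1-a)\log\frac{A}{1-a}.$$
Letting $a\to1$ gives $mE_\mu(h)\le\log2+\log(\ell^m+2)$. Divide by $m$, and let $m\to\infty$. ∥

**Remark:** For concave $u$ the theorem gives zero entropy, which is less than Mitra and Ray prove in that case. But it gives the same conclusion for some non-concave functions. By Example 2.1, no technology can generate positive entropy from a convex utility function with finitely many linear pieces.

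## 4. Attainment of the Bound for a Given Utility Function

### 4a. Some Preliminary Results

As in Boldrin and Montrucchio (1986), we choose the value function first. Here the utility function is given, and the technology is adjusted to fit.

**Lemma 4.1:** *Let $g$ be continuous and strictly increasing on $[0,\eta]$, with $g(0)=0$, and let*
$$W(z)=\max\{u(z-y)+g(y):\ 0\le y\le\min(z,\eta)\}.\tag{4.1}$$
*Suppose $g(\eta)<\delta W(\bar z)$ for some $\bar z$. Then there is $f$ satisfying (F.1) and (F.2) such that, for $x\in[0,\eta]$, we have $\delta W(f(x))=g(x)$, and $\Phi(x)$ is the set of maximizers in (4.1) at $z=f(x)$.*

*Proof:* Both $W$ and
$$\zeta(d)=\min_{0\le c\le\bar z}[u(c+d)-u(c)]$$
are continuous, strictly increasing, and zero at zero. Extend $g$ by $g(\eta+d)=g(\eta)+\varepsilon\zeta(d)/(1+\zeta(d))$, with $\varepsilon\in(0,1)$ so small that $g<\delta W(\bar z)$ everywhere.

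Put $f(x)=W^{-1}(g(x)/\delta)$. Then $f<\bar z$, and (F.1) and (F.2) hold. At any output $z\le\bar z$, the input $\eta$ is strictly better than an input $\eta+d$, because $g(\eta+d)-g(\eta)<\zeta(d)$. So $g/\delta$ solves (2.1), with the stated maximizers. ∥

**Lemma 4.2:** *Let $I_1,\dots,I_n$ be disjoint non-empty compact sets on which $\Phi$ is single-valued. Let $T$ be a 0–1 matrix with spectral radius $\lambda\ge1$, such that $h(I_i)\supset I_j$ whenever $T_{ij}=1$. Then $E_0\ge\log\lambda$.*

*Proof:* The policy is continuous on $\bigcup I_i$, so the set $K$ of points whose orbits remain in this union is compact. The covering relations and compactness show that every sequence allowed by $T$ is the itinerary of a point of $K$. Thus $K$ is determinate. The itinerary map is continuous on $K$, and (E.4) applies. ∥

### 4b. The Exact Maximum

**Theorem 4.1:** *Suppose $u$ satisfies (U.1) and (U.2′), and is twice continuously differentiable in the interior of each convex piece. Then for every sufficiently small $\delta$, there is $f$ satisfying (F.1) and (F.2) with*
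$$E_0(u,f,\delta)=E(u,f,\delta)=\log\ell(u).$$

*Proof:* Let $\ell=\ell(u)$. Uncountably many $q$ have $\#M(q)=\ell$. Choose one that is positive and finite, and is neither the slope of an affine segment of $u$ nor a one-sided derivative at a breakpoint. Write $M(q)=\{c_1,\dots,c_\ell\}$.

We claim that there are numbers $0<q_1<q<q_2$, $\rho>0$ and $L\ge0$, and disjoint compact sets $C_i\ni c_i$, with the following property. For each $i$ and each $p\in[q_1,q_2]$, some $c\in C_i$ satisfies
$$u(c+d)\le u(c)+pd+Ld^2\quad\text{whenever }|d|\le\rho,\ c+d\ge0.\tag{4.2}$$

If $c_i$ is a breakpoint, then $u'_+(c_i)<q<u'_-(c_i)$, and $C_i=\{c_i\}$ will do. Otherwise let $C_i$ be a small interval centered at $c_i$, in the interior of its piece. If the piece is concave, $c_i$ is the only maximizer of $u(c)-qc$ on it. For $p$ near $q$, the maximum of $u(c)-pc$ on the piece is then attained in $C_i$, which gives (4.2). If the piece is convex, $u'-q$ has opposite signs at the ends of $C_i$. For $p$ near $q$, there is then $c\in C_i$ with $u'(c)=p$, and Taylor's theorem gives (4.2). This proves the claim.

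Fix $\bar c$ above all the $C_i$. Define
$$\eta=\frac{2\delta u(\bar c)}{(1-\delta)(q_1+q_2)},\qquad g(y)=q_2y-\frac{q_2-q_1}{2\eta}y^2\quad(0\le y\le\eta).$$
Then $g'$ ranges over $[q_1,q_2]$, and
$$g(\eta)=\delta[u(\bar c)+g(\eta)].\tag{4.3}$$
So Lemma 4.1 applies with any $\bar z>\bar c+\eta$, and provides $f$. Take $\delta$ so small that $\eta\le\rho$, that $2L\eta<q_2-q_1$, and that the sets $C_i+[0,\eta]$ are disjoint.

Let $Z_i$ be the set of sums $y+c$, where $y\in[0,\eta]$, $c\in C_i$, and (4.2) holds with $p=g'(y)$. These sets are compact and disjoint. For such a sum, and any other input $y-d$ allowed in (4.1),
$$u(c+d)+g(y-d)-u(c)-g(y)\le\Big(L-\frac{q_2-q_1}{2\eta}\Big)d^2<0.$$
So $y$ is the unique maximizer at output $y+c$. Also $\delta W(y+c)<g(\eta)$, by (4.3), so $Z_i\subset f([0,\eta])$.

The sets $I_i=f^{-1}(Z_i)$ are therefore disjoint compact subsets of $[0,\eta]$ on which $\Phi$ is single-valued. By the claim, $h(I_i)=[0,\eta]$ for each $i$. Lemma 4.2 gives $E_0\ge\log\ell$, and Theorem 3.1 gives equality. ∥

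The restriction on $\delta$ cannot be removed, in view of the next result.

**Proposition 4.1:** *If $u$ is affine on each piece, then $E(u,f,\delta)\le\log(1/\delta)$.*

*Proof:* Let $\mu$ be ergodic and non-atomic. Apply Lemma 3.1 with $c=c'$ and with $r$ the slope of a piece. It shows that $f(x)-h(x)$ is a breakpoint for almost every $x$. So the vector $\mathbf c$ of the first $m$ consumption levels takes finitely many values almost surely.

Let $P_n$ partition $[0,k]$ according to the integer part of $2^nV(x)$. Since $V(h(x))=[V(x)-u(f(x)-h(x))]/\delta$, at most $\delta^{-m}+2$ values of $\xi^n_m$ are compatible with given $\xi^n_0$ and $\mathbf c$. Hence
$$H(\xi^n_m\mid\xi^n_0)\le H(\mathbf c\mid\xi^n_0)+\log(\delta^{-m}+2).$$
The $P_n$ generate the Borel sets, so the first term on the right tends to zero. Apply (E.1) and (E.2), and let $m\to\infty$. ∥

**Example 4.1:** Let $u$ have slopes $2,1,2,1$ on $[0,1]$, $[1,2]$, $[2,3]$, $[3,\infty)$. Then $M(q)=\{1,3\}$ for $1<q<2$, and $\ell(u)=2$. Entropy $\log2$ is attained for small $\delta$, but for no $\delta>1/2$.

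## 5. Lower Bounds for Arbitrary Discount Factors

The constructions in this section combine a long phase of accumulation with an abrupt fall in the stock.

### 5a. A Preliminary Result

For integers $r,n\ge1$, let $\lambda(r,n)$ be the positive root of $\sum_{j=0}^n r^j\lambda^{-j-1}=1$. Summing the geometric series shows that $\lambda(r,n)\to r+1$ as $n\to\infty$.

**Lemma 5.1:** *Let $I_w$ be disjoint non-empty compact sets on which $\Phi$ is single-valued, indexed by the words $w$ of length $|w|\le n$ in $r$ letters. Suppose that $h(I_{iw})\supset I_w$ for each letter $i$ and each $w$ with $|w|<n$. Suppose also that $h(I_\emptyset)$ contains every $I_w$. Then $E_0\ge\log\lambda(r,n)$.*

*Proof:* With $\lambda=\lambda(r,n)$, the matrix of these covering relations has the positive eigenvector $(\lambda^{-|w|})_w$, with eigenvalue $\lambda$. So $\lambda$ is its spectral radius, and Lemma 4.2 applies. ∥

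### 5b. Concave Production Functions

**Theorem 5.1:** *Let $\delta\in(0,1)$, an integer $\ell\ge2$, and $\varepsilon>0$ be given. There are a function $u$ satisfying (U.1) and (U.2′), with $\ell(u)=\ell$, and a concave, $\delta$-productive $f$ satisfying (F.1) and (F.2), such that*
$$E_0(u,f,\delta)>\log\ell-\varepsilon.$$

*Proof:* We first describe the intended policy, in logarithmic coordinates. Put $r=\ell-1$. Choose $n$ with $\log\lambda(r,n)>\log\ell-\varepsilon$, and $\alpha>0$ with $3\alpha r^n\le\log(1/\delta)$. Let $s_0=0$, and for $0\le j\le n$ put
$$s_{j+1}=s_j-3\alpha r^j,\qquad J_j=(s_{j+1},s_j].$$
Define $\varphi:\mathbb R\to\mathbb R$ as follows.

- For $s\le s_{n+1}$, let $\varphi(s)=s+3\alpha r^n$.
- For $1\le j\le n$, divide $J_j$ into $r$ equal half-open intervals, and let $\varphi$ translate each onto $J_{j-1}$.
- Let $\varphi$ equal $0$ on $(-3\alpha,-2\alpha]$, fall linearly to $s_{n+1}$ on $[-2\alpha,-\alpha]$, and equal $s_{n+1}$ thereafter.

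This function is left-continuous and has slopes at most 1. It has finitely many jumps, all downward. Put $\gamma(x)=\exp\varphi(\log x)$ and $\gamma(0)=0$. Then $\gamma(x)/x$ is non-increasing, is at most $1/\delta$, and is a constant greater than 1 near zero. Also $\gamma'(x)\le\gamma(x)/x$ off a finite set.

Define the technology by
$$f(x)=\frac1\delta\int_0^x\big(\gamma(t)/t\big)^{1/2}\,dt.$$
It is concave, strictly increasing and $\delta$-productive. It grows like $\sqrt x$, so (F.2) holds. Intended consumption $\hat c=f-\gamma$ satisfies
$$\hat c\,'(x)\ge(\gamma(x)/x)^{1/2}(\delta^{-1}-\delta^{-1/2})>0$$
off a finite set, and its jumps are upward. So $\hat c$ increases strictly from $0$ to $\infty$. For $c\geq 0$, let $\chi(c)$ be the unique $x$ with $\hat c(x)\le c\le\hat c(x+)$. The function $\chi$ is continuous.

We now construct the utility function. Put $g(y)=2\sqrt y$, and for $f(x)\ge c$ let
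$$\psi_c(x)=g(x)/\delta-g(f(x)-c).$$
This is continuous in $x$, and off a finite set
$$\psi_c'(x)=f'(x)\big[\gamma(x)^{-1/2}-(f(x)-c)^{-1/2}\big],$$
which has the sign of $\hat c(x)-c$. So $\chi(c)$ is the unique minimizer of $\psi_c$. With $v(c)=\psi_c(\chi(c))$, we obtain
$$v(c)+g(f(x)-c)\le g(x)/\delta,\quad\text{with equality if and only if }x=\chi(c).\tag{5.1}$$

The function $v$ is continuous, with $v(0)=0$. Differentiating $v(\hat c(x))=g(x)/\delta-g(\gamma(x))$ gives
$$v'(\hat c(x))=\gamma(x)^{-1/2}\tag{5.2}$$
off a finite set. On each jump interval $[\hat c(x),\hat c(x+)]$, the function $v(c)=g(x)/\delta-g(f(x)-c)$ is strictly convex, with a positive finite derivative. On each such interval, replace $v$ by the maximum of its two endpoint tangents, and call the result $u$.

Then $u\le v$, with equality on the range of $\hat c$. By (5.2), $u$ satisfies (U.1) and (U.2′). By (5.1), $g/\delta$ solves (2.1), and $\Phi(x)=\{\gamma(x)\}$ wherever $\gamma$ is continuous.

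To find the multiplicity, note that $u'_+(0)=\infty$, and that the kinks introduced in the jump intervals are convex. So by (5.2), for all but finitely many $q$, the number $\#M(q)$ equals the number of solutions of $\varphi(s)=-2\log q$. With finitely many exceptions, $\varphi$ takes each value in $J_0\cup\dots\cup J_{n-1}$ exactly $r+1$ times, and each other value at most twice. Hence $\ell(u)=\ell$.

Finally, in logarithmic coordinates, let $I_\emptyset=[-2\alpha,-\alpha]$. For $|w|=j-1<n$, let $I_{iw}$ be the preimage of $I_w$ under $\varphi$ in the $i$-th subinterval of $J_j$. By induction, it lies in the interior of that subinterval. So these compact sets are disjoint and avoid the jumps of $\varphi$. They all lie in $\varphi(I_\emptyset)=[s_{n+1},0]$. Lemma 5.1 completes the proof. ∥

### 5c. A Given Non-Concave Utility Function

**Theorem 5.2:** *Suppose $u$ satisfies (U.1) and (U.2′), is differentiable on $(0,\infty)$, is affine on no interval, and is not concave. Then for every $\delta\in(0,1)$ and $\varepsilon>0$, there is $f$ satisfying (F.1) and (F.2) with*
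$$E_0(u,f,\delta)>\log2-\varepsilon.$$

*Proof:* Each piece is strictly concave or strictly convex. Since $u$ is differentiable and not concave, some piece is convex. Let $b$ be the left endpoint of the first one. Fix $n$. By Lemma 5.1 with $r=1$, it suffices to find $f$ and disjoint non-empty compact sets $I_0,\dots,I_n$, on which $\Phi$ is single-valued, such that
$$h(I_{j+1})=I_j\quad(0\le j<n),\qquad h(I_0)\supset I_0\cup\dots\cup I_n.\tag{5.3}$$

*Case (i): $b=0$.* Fix $\theta\in(1,1/\delta)$, and put
$$g(y)=[u(\theta\eta)-u(\theta(\eta-y))]/\theta\quad(0\le y\le\eta).$$
Take $\eta$ so small that $[0,\theta\eta]$ lies in the first piece and $g(\eta)<\delta u(1)$. Lemma 4.1 provides $f$.

For $z\le\theta\eta$, the derivative in $y$ of the maximand in (4.1) has the sign of $\theta\eta-z-(\theta-1)y$. So the unique maximizer is $y=z$ for $z\le\eta$, and $y=(\theta\eta-z)/(\theta-1)$ for $\eta\le z\le\theta\eta$.

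Since $\delta W(\theta\eta)=\delta\theta g(\eta)<g(\eta)$, the interval $I_0=f^{-1}([\eta,\theta\eta])$ lies in $(0,\eta)$, and $h(I_0)=[0,\eta]$. The sets $I_{j+1}=f^{-1}(I_j)$ lie strictly to the left of $I_0$, where $h=f$. A point of $I_j$ first enters $I_0$ at date $j$, so the sets are disjoint, and (5.3) holds.

*Case (ii): $b>0$.* Near $b$, the derivative $u'$ is continuous. Take $\Delta\in(0,b)$ such that $u'$ is strictly decreasing on $[b-\Delta,b]$ and strictly increasing on $[b,b+3\Delta]$. Put $\eta=2\Delta$. For parameters $\theta\in(1,2]$ and $0<\kappa<\delta[u(b+1)-u(b)]$, define
$$g(\eta)=\frac{\delta u(b)+\kappa}{1-\delta},\qquad g(\eta-d)=g(\eta)-\frac{u(b+\theta d)-u(b)}{\theta}\quad(0\le d\le\Delta).$$
Let $g$ be linear on $[0,\Delta]$, with $g(0)=0$. We have
$$g(\Delta)\ge\frac{\delta u(b)}{1-\delta}-[u(b+2\Delta)-u(b)].$$
So we can fix $\Delta$, independently of $\kappa$ and $\theta$, so small that $g(\Delta)/\Delta$ exceeds $u'$ throughout $[b-\Delta,b+3\Delta]$. Lemma 4.1 applies with $\bar z=\eta+b+1$.

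Consider an output $z=\eta+b+e$ with $-\Delta\le e\le(\theta-1)\Delta$, and write the input as $y=\eta-d$. The maximand in (4.1) is strictly decreasing in $d$ on $[\Delta,2\Delta]$. On $[0,\Delta]$ its derivative in $d$ is
$$u'(b+e+d)-u'(b+\theta d).\tag{5.4}$$
If $e\ge0$, this has the sign of $e-(\theta-1)d$, so the unique maximizer is $d=e/(\theta-1)$. If $e<0$, it is strictly decreasing on $[0,-e]$ and negative on $[-e,\Delta]$, so a zero of (5.4) is the unique maximizer.

Measure the distance of a stock from $\eta$ by $S(x)=g(\eta)-g(x)$. If $y$ is the maximizer at output $z=y+c$, then
$$g(\eta)-\delta W(z)=\kappa+\delta[u(b)-u(c)+S(y)].\tag{5.5}$$
Put $\beta=[u(b+\Delta)-u(b)]/2$, so that $\beta\le S(\Delta)$. Whenever (5.5) lies in $(0,\beta)$, we have $z=f(x)$ for some $x\in(\Delta,\eta)$, and (5.5) equals $S(x)$.

For small $t>0$, let $\pi(t)\in(b-\Delta,b)$ solve $u'(\pi(t))=u'(b+t)$. This function is continuous, and $\pi(t)\to b$ as $t\to0$. For $y=\eta-d\in(\Delta,\eta)$, we have $u(b+\theta d)-u(b)\le2S(y)$. Hence there are $\beta'\in(0,\beta)$ and a non-decreasing function $\omega$ with $\omega(0+)=0$, both independent of $\kappa$ and $\theta$, with the following property. If $0<S(y)\le\beta'$, then $c=\pi(\theta d)$ is defined, and
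$$e:=c-b-d\ge-\Delta,\qquad 0<u(b)-u(c)+S(y)\le\omega(S(y)).\tag{5.6}$$
For this $e$, the derivative (5.4) vanishes at $d$. So $y$ is the unique maximizer at output $y+\pi(\theta d)$.

Choose $\kappa$ so small that the numbers $\kappa_0=\kappa$ and $\kappa_{j+1}=\kappa+\omega(\kappa_j)$, for $j<n$, are all below $\beta'$. Then choose $\theta$ so close to 1 that
$$(\theta-1)[u(b+2\Delta)-u(b)]<\kappa.$$

For $0\le e\le(\theta-1)\Delta$, optimal consumption is $b+\theta d$, and (5.5) equals $\kappa-\delta(\theta-1)S(y)\in(0,\kappa]$. Therefore
$$I_0=f^{-1}\big([\eta+b,\ \eta+b+(\theta-1)\Delta]\big)$$
lies in $(\Delta,\eta)$, with $S\le\kappa$ on $I_0$ and $h(I_0)=[\Delta,\eta]$. Define
$$I_{j+1}=\{f^{-1}(y+\pi(\theta(\eta-y))):\ y\in I_j\}.$$
By (5.5), (5.6) and induction, this is a well-defined compact subset of $(\Delta,\eta)$, on which $\Phi$ is single-valued and $\kappa<S\le\kappa_{j+1}$. Moreover $h(I_{j+1})=I_j$. Since $S>\kappa$ on $I_1,\dots,I_n$, a point of $I_j$ first enters $I_0$ at date $j$. So the sets are disjoint, and (5.3) holds. ∥

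**Remarks:** (i) Let $u$ satisfy (U.1) and (U.2′), and be differentiable and affine on no interval. Fix any $\delta$. Theorem 5.2 and Mitra and Ray's Theorem 6.1 together give a dichotomy. Either $u$ is concave, and under every technology all optimal programs approach $G$; or $\sup_fE_0(u,f,\delta)\ge\log2$.

(ii) If in addition $\ell(u)=2$, as for every differentiable strictly convex $u$, then $\sup_fE(u,f,\delta)=\log2$ for every $\delta$. For a general fixed $u$ and a fixed $\delta$ that is not small, our results bound this supremum but do not determine it.
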